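# Simpler Proofs for Maximum Flows with Conflict and Forcing Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider maximum flows in which, for certain pairs of arcs, at most one arc may be used (*conflict graph*) or at least one arc must be used (*forcing graph*). Pferschy and Schauer classified the complexity of these problems. We derive their classification from two elementary lemmas.

The first lemma subdivides arcs. It yields strong $\mathcal{NP}$-hardness for constraint graphs made of isolated edges: for conflicts on networks of disjoint paths, and for forcing constraints with integral flows on such networks with one more arc. The hard instances are the known ones, and only the argument is shorter.

The second lemma averages flows. For forcing graphs with fractional flows, it decides in polynomial time whether a feasible flow exists and whether the unconstrained maximum is attained. It needs no lower bounds on arcs and no structure theory of minimum cuts.

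**Keywords:** maximum flow problem; conflict graph; forcing graph; support of a flow

## 1 Introduction

We revisit two variants of the maximum flow problem introduced by Pferschy and Schauer [9]. Let $G=(N,A)$ be a connected digraph with $m$ arcs, a source $s$, a sink $t$ and positive integer capacities $u_a$. For $x\in\mathbb{R}^A$, the *net outflow* at a node $i$ is

$$
b_x(i)=\sum_{a \text{ leaves } i}x_a-\sum_{a \text{ enters } i}x_a .
$$

A *flow* is a vector satisfying the constraints of

$$
(MF)\qquad \max\ f(x):=b_x(s)\quad\text{s.t.}\quad b_x(i)=0\ \ \forall i\in N\setminus\{s,t\},\qquad 0\le x\le u .
$$

The optimal value is denoted by $f_{MF}$, and the *support* of $x$ is $\operatorname{supp}x=\{a: x_a>0\}$.

In addition we are given a list of pairs of arcs. These pairs are the edges of an undirected *constraint graph* $H$, from which we omit arcs that occur in no pair.

- In the *maximum flow problem with conflict graph (MFCG)*, a flow is feasible if its support contains at most one arc of each pair.
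- In the *maximum flow problem with forcing graph (MFFG)*, a flow is feasible if its support contains at least one arc of each pair.

**Definition 1** *A 2-ladder is a graph in which every vertex has degree one. A network of disjoint paths is a union of directed $s$-$t$ paths that share only $s$ and $t$.*

The classification in [9] has three parts, and we prove all of them.

1. *MFCG* is strongly $\mathcal{NP}$-hard for a 2-ladder on disjoint paths ([9, Th. 1]; Section 2).
2. *MFFG* with integral flows is easy on disjoint paths, but strongly $\mathcal{NP}$-hard for a 2-ladder once one arc is added ([9, Th. 2]; Section 3).
3. For *MFFG* with fractional flows, it can be decided in polynomial time whether $f_{MF}$ is attained. In every feasible instance $f_{MF}$ can be approached arbitrarily closely ([9, Th. 5 and 6]; Section 4).

We use two standard facts. Maximum independent set and minimum vertex cover are $\mathcal{NP}$-hard, with $\mathcal{NP}$-complete decision versions [4]. A maximum flow can be computed in strongly polynomial time [1].

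For parts 1 and 2 the gain is modest, since the original proofs are already short, and we claim no new reduction. On parallel arcs the two problems restate independent set and vertex cover. One lemma, valid for every network and both kinds of constraints, then supplies the 2-ladder. The resulting instances are those of [9].

The larger gain is in part 3. The proof in [9] uses flows with lower bounds, the feasibility theorem for circulations, the generalized max-flow min-cut theorem and the Picard–Queyranne representation of all minimum cuts. We replace all four by one lemma, proved from the definitions. The lemma also tests feasibility, a hypothesis that is missing from [9, Th. 5] and cannot be dropped (Section 4.1).

### 1.1 Related Literature

The closest work is [9], and we know of no simpler proofs of its results in the literature. All theorem numbers and comparisons refer to the 2010 preprint, as we have not consulted the text of the journal version. Exact methods for *MFCG* are given in [12] and [8]. Paths, trees and matchings under disjunctive constraints are treated in [3], and parameterized results for matchings with forcing graphs appear in [6].

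The devices we use are known from other settings. Making forbidden pairs of arcs disjoint is a customary normalization for path problems (cf. [7, Sec. 5]). Averaging solutions to get one of largest support is familiar from strict complementarity in linear programming [5], and the analogous notion for maximum circulations is studied in [2]. Régin [11] uses residual cycles to recognize the empty arcs that another flow can use, and the same residual structure underlies [10]. Our contribution is to observe that these devices suffice for the whole classification.

## 2 Strong $\mathcal{NP}$-hardness of *MFCG*

We first show that the shape of the constraint graph is immaterial as long as arcs may be subdivided.

### 2.1 Subdividing the Arcs

**Lemma 1** *By subdividing arcs, every instance of MFCG or MFFG can be transformed in polynomial time into one whose constraint graph is a 2-ladder. The feasible flows of the two instances correspond bijectively, and the correspondence preserves values and integrality.*

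**Proof.** If an arc $a$ occurs in $d\ge1$ pairs, replace it by a directed path of $d$ arcs of capacity $u_a$, and let each of these pairs use its own arc of the path in place of $a$. The pairs are now disjoint. By flow conservation all arcs of the path carry the same amount, which takes the role of $x_a$ in every constraint and in the objective. $\square$

**Theorem 1** *MFCG is strongly $\mathcal{NP}$-hard, even on networks of disjoint paths with unit capacities and with a 2-ladder as conflict graph.*

**Proof.** Given a graph $\Gamma$ with vertex set $V$, take one arc of capacity one from $s$ to $t$ for each vertex, and let the edges of $\Gamma$ be the conflicts. The feasible flows are the vectors $x\in[0,1]^V$ whose support is independent in $\Gamma$. We have $f(x)\le|\operatorname{supp}x|$, with equality for 0-1 vectors, so the optimal value is the independence number of $\Gamma$. Now apply Lemma 1. $\square$

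The two optima coincide, and every feasible flow $x$ yields an independent set of size at least $f(x)$. Hence we also obtain [9, Cor. 1].

**Corollary 1** *On the instances of Theorem 1, approximating MFCG is at least as hard as approximating maximum independent set.* $\square$

**Remark 1** We may assume that $\Gamma$ has no isolated vertices, since these can be removed and later added to the independent set. The 2-ladder then contains every arc of the network. If we also list each pair twice before applying Lemma 1, every path has at least two arcs, so no parallel arcs remain.

## 3 *MFFG* with Integral Flows

In this section flows are required to be integral. On disjoint paths, fill each path up to its smallest capacity. This gives a maximum flow that uses every arc, so it is optimal for every forcing graph. One further arc makes the problem hard.

**Theorem 2** *For MFFG with integral flows, deciding whether a feasible flow exists is strongly $\mathcal{NP}$-complete, even if the forcing graph is a 2-ladder and the network consists of disjoint paths preceded by a single arc. In particular, MFFG is strongly $\mathcal{NP}$-hard on these instances.*

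**Proof.** A feasible integral flow is a certificate, so the problem is in $\mathcal{NP}$. Given $\Gamma$ and an integer $1\le k\le|V|$, take the parallel arcs from the proof of Theorem 1 and let the edges of $\Gamma$ be the forcing pairs. Add a new source $v$ and an arc $(v,s)$ of capacity $k$. The integral flows correspond to the subsets of $V$ of size at most $k$, and the feasible ones to the vertex covers among them. Now apply Lemma 1. $\square$

If $\Gamma$ has an edge, the least feasible $k$ is its vertex cover number, and each feasible flow yields a vertex cover whose size is the flow value. This is the link to approximating vertex cover stated in [9, Th. 2]. Moreover, unless $\mathcal{P}=\mathcal{NP}$, Theorem 2 excludes polynomial time approximation within any ratio, because an approximation algorithm must find a feasible flow whenever there is one.

## 4 *MFFG* with Fractional Flows

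A forcing constraint stays satisfied when the support grows, and the support of an average of flows is the union of their supports. A nonempty convex set of flows therefore has a member of largest support, and this is the only member we need to test. The next lemma computes it. The digraph in the lemma may have loops and parallel arcs.

**Lemma 2** *Let $0\le x\le u$ and $F(x)=\{y: 0\le y\le u,\ b_y=b_x\}$. In polynomial time one can compute $z\in F(x)$ such that $\operatorname{supp}y\subseteq\operatorname{supp}z$ for all $y\in F(x)$.*

**Proof.** The residual graph $G_x$ contains each arc $a$ with $x_a<u_a$, with capacity $u_a-x_a$, and the reverse of each arc $a$ with $x_a>0$, with capacity $x_a$. For each arc $a=(i,j)$ with $x_a=0$, compute the set $R$ of nodes reachable from $j$ in $G_x$, including $j$ itself.

*Case 1: $i\in R$.* Since $x_a=0<u_a$, the arc $a$ belongs to $G_x$ and lies on a simple directed cycle of $G_x$. Augmenting $x$ along this cycle by its smallest residual capacity gives a vector $x^a\in F(x)$ that is positive on $a$.

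*Case 2: $i\notin R$.* Let $A^+$ and $A^-$ be the sets of arcs of $G$ leaving and entering $R$, so that $a\in A^-$. No arc of $G_x$ leaves $R$, hence $x=u$ on $A^+$ and $x=0$ on $A^-$. For any $y\in F(x)$, summing $b_y=b_x$ over $R$ gives

$$
\sum_{e\in A^+}y_e-\sum_{e\in A^-}y_e=\sum_{e\in A^+}u_e .
$$

As $0\le y\le u$, this forces $y=0$ on $A^-$. Thus no member of $F(x)$ uses $a$.

Let $z$ be the average of $x$ and all vectors $x^a$ from Case 1. It lies in the convex set $F(x)$ and is positive on all arcs except those of Case 2. The computation takes at most one graph search per arc, hence $O(m^2)$ operations. $\square$

### 4.1 Finding a Feasible Flow

Identify $s$ with $t$, keeping all arcs, and apply Lemma 2 to $x=0$. Net outflows always sum to zero, so conservation at the merged node follows from conservation at the other nodes. Hence $F(0)$ is exactly the set of all flows of $G$. Call the resulting flow $z^0$, and put $\Delta=f_{MF}-f(z^0)\ge0$. Let $x^*$ be any maximum flow of $G$.

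**Theorem 3** *An instance of MFFG with fractional flows is feasible if and only if $z^0$ is feasible, which can be tested in polynomial time. In that case either $\Delta=0$ and $z^0$ is optimal, or there is a feasible flow of value $f_{MF}-\varepsilon$ for every $0<\varepsilon\le\Delta$.*

**Proof.** The support of $z^0$ contains that of every flow, which proves the first claim. For $0<\varepsilon\le\Delta$, the flow

$$
\Bigl(1-\frac{\varepsilon}{\Delta}\Bigr)x^*+\frac{\varepsilon}{\Delta}\,z^0 \tag{1}
$$

has value $f_{MF}-\varepsilon$, and its support contains that of $z^0$. $\square$

If every arc lies on a directed $s$-$t$ path or on a directed cycle, then $z^0$ uses every arc and the instance is feasible for every forcing graph.

The standing assumptions of [9], namely connectedness and positive in- and outdegrees at all nodes other than $s$ and $t$, do not guarantee feasibility. Take the arcs $(s,t)$, $(s,p)$, $(s,q)$, $(p,q)$, $(q,p)$ and the forcing pair $\{(s,p),(s,q)\}$. No arc leaves $\{p,q\}$, so no flow can enter this set, and the instance is infeasible.

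### 4.2 Testing Whether $f_{MF}$ is Attained

Now apply Lemma 2 to $x^*$ in the original digraph $G$, and call the result $z^*$.

**Theorem 4** *For MFFG with fractional flows, one can decide in polynomial time which of the following holds:*

*(i) some feasible flow has value $f_{MF}$;*

*(ii) no feasible flow has value $f_{MF}$, but for every sufficiently small $\varepsilon>0$ some feasible flow has value $f_{MF}-\varepsilon$;*

*(iii) no flow is feasible.*

*Exactly one of these cases occurs.*

**Proof.** The set $F(x^*)$ consists of all maximum flows, so the support of $z^*$ contains that of every maximum flow. Hence (i) holds if and only if $z^*$ is feasible. If it is not, Theorem 3 gives (ii) when $z^0$ is feasible and (iii) otherwise. $\square$

**Remark 2** This section does not use the integrality of the capacities. Its results hold for positive real capacities, provided arithmetic operations and comparisons are counted at unit cost. For that setting, [9, Remark 1] points out the difficulty of choosing $\varepsilon$ without knowing the second smallest cut value. Formula (1) needs no such value: in case (ii) it gives a feasible flow for each $\varepsilon$ in the explicitly computed interval $(0,\Delta]$.
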